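# R-adaptive DeepONet Saves Exactly One Space Dimension: Sharp Reconstruction Errors for Discontinuous Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** R-adaptive DeepONet represents the solution of a partial differential equation as $\tilde u\circ x^{-1}$, where the adaptive solution $\tilde u$ and the coordinate map $x$ are each expanded in $n$ fixed trunk functions. We ask how accurate this representation can be in dimension $d\ge2$ when both trunk nets are chosen optimally. For bounded functions of bounded variation, the class preserved by scalar conservation laws, the optimal $L^2$ reconstruction error has exact order $n^{-1/(2(d-1))}$, compared with $n^{-1/(2d)}$ for vanilla DeepONet. The proof has two components: (1) one pair of trunk nets with $O(N)$ outputs reproduces every $N$-term dyadic spline to arbitrary accuracy, using bijective coordinate maps; (2) the moments of $\tilde u\circ x^{-1}$ are polynomials in the branch coefficients, which gives a lower bound for arbitrary trunk nets without any stability assumption. We also find the exact rates for bounded Sobolev balls at and above the critical exponent, and the rates up to a logarithm below it. In the plane, $O(N\log N)$ trunk functions emulate all triangulations with $N$ elements, whatever their connectivity and anisotropy.

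## 1. Introduction

Solutions of hyperbolic conservation laws in several space dimensions contain curved fronts whose number and topology depend on the data. For scalar equations, the basic information that survives the evolution is a bound on the amplitude and on the total variation [25]. This class is therefore a natural test for a method that learns discontinuous solutions.

DeepONet [2] expands its output in $n$ fixed trunk functions. Its error is bounded below by a tail sum of covariance eigenvalues [3], which decays slowly for moving discontinuities. Nonlinear reconstructions such as Shift-DeepONet avoid this bound [4]. Zhu, Chen, and Deng [1] proposed R-adaptive DeepONet, in which one DeepONet produces a coordinate map and another produces the solution in the new coordinates. They proved the rate $n^{-3/2}$ for two one-parameter families in one dimension. Related representations appear in model reduction as transported subspaces [5] and registration methods [6]. A deeper compositional representation of one-dimensional entropy solutions is given in [7].

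This leaves open what replaces the eigenvalue bound for R-adaptive DeepONet, and how much the coordinate map gains when $d\ge2$. General lower bounds in nonlinear approximation require a continuous choice of parameters [9] or a Lipschitz parametrization [8, 10, 11]. The need for such a restriction is noted in [5, §3.2], and the reconstruction error imposes neither. Upper bounds for adaptive partitions [15, 16, 17] do not transfer directly either. Their connectivity depends on the target, whereas the trunk functions are fixed in advance. The general estimate in [1, §4.1.2] presupposes that the adapted mesh is an image of the uniform one.

In this paper, we prove matching upper and lower bounds. On bounded functions of bounded variation, the coordinate map replaces $d$ by $d-1$ in the $L^2$ rate, and no choice of trunk nets does better, even by a logarithm. To our knowledge, no sharp multidimensional rate for this representation has been published. The lower bound depends on a design decision in [1], namely learning the map from the computational domain to the physical one. If the opposite map is learned, $d+1$ trunk functions give arbitrarily small error on any compact class.

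Several ideas come from other fields. Maiorov [12] combined polynomial moments with Warren's sign count to obtain lower bounds for ridge functions. Our partitions adapt balanced box decompositions [18], de Berg's use of box vertices to control a partition [19], and Preparata's trapezoid method [20]. Rounding nested intervals is an idea from ancestry labeling of trees [21].

Section 2 defines the reconstruction errors. Section 3 constructs the trunk nets. Section 4 proves the lower bound, derives the sharp rates, and applies them to two equations. Section 5 discusses limitations, and the appendices contain the geometric proofs.

## 2. Operator Learning and R-adaptive DeepONet

### 2.1. Problem setting

Throughout, $D=[0,1]^d$, $d\ge2$, $n\ge d$, and $1\le q<\infty$. We write $\|\cdot\|_q$ and $\operatorname{dist}_q$ for the norm and distance in $L^q(D)$. The notation $A\lesssim B$ means $A\le CB$, with $C$ depending only on fixed parameters such as dimension and exponents. We write $A\simeq B$ if both inequalities hold.

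Given an operator $\mathcal G$ and an input distribution $\mu$, the reconstruction error depends only on the output distribution $\nu=\mathcal G_\#\mu$. We consider distributions on
$$
\mathcal K^{s,p}=\{u:\ \|u\|_\infty\le1,\ \|D^su\|_p\le1\},\qquad s\in\mathbb N,\quad 1\le p<d/s .
$$
For $p=1$, we allow $D^su$ to be a measure and use its total variation. The main case is $\mathcal B=\mathcal K^{1,1}$, the unit ball of $BV\cap L^\infty$. The critical exponent is $p^*=dp/(d-sp)$.

### 2.2. Reconstruction error of DeepONet

For a class $K$, define
$$
E_n^{\rm DON}(K)_q=\sup_\nu\ \inf_{\dim V\le n}\big(\mathbb E_{u\sim\nu}\operatorname{dist}_q(u,V)^2\big)^{1/2},
$$
where $\nu$ ranges over probability measures on $K$ and $V$ over linear spaces. The following standard estimate is our baseline.

**Proposition 2.1.** *We have $E_n^{\rm DON}(\mathcal B)_2\simeq n^{-1/(2d)}$.*

*Proof.* Averaging over $k^d$ equal cubes gives an $L^1$ error $\lesssim k^{-1}$ and an $L^\infty$ error at most $2$. The $L^2$ error is therefore $\lesssim k^{-1/2}$.

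Conversely, choose $k$ with $2n\le k^d\lesssim n$. Let $u=(2d)^{-1}\sum_{Q\in S}\pm\mathbf 1_Q$, where $S$ is a uniformly random set of $k^{d-1}$ cubes and the signs are independent and symmetric. Then $u\in\mathcal B$. Its covariance has $k^d$ equal nonzero eigenvalues with sum $\simeq k^{-1}$. An $n$-dimensional space captures at most half of this sum. ∎

### 2.3. Reconstruction error of R-adaptive DeepONet

A *trunk pair of size $n$* consists of a linear space $V$ of bounded Borel functions on $D$ and a linear space $W$ of Lipschitz functions on $D$, both of dimension at most $n$. Its possible outputs are
$$
\Sigma(V,W)=\{\tilde u\circ x^{-1}:\ \tilde u\in V,\ x\in W^d\text{ is a homeomorphism of }D\}.
$$
This covers trunk nets with Lipschitz activations and arbitrary depth and weights. Bijectivity of $x$ is also assumed in [1]. Define
$$
\begin{aligned}
E_n^{\rm RA}(K)_q&=\sup_\nu\ \inf_{V,W}\big(\mathbb E_{u\sim\nu}\operatorname{dist}_q(u,\Sigma(V,W))^2\big)^{1/2},\\
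\overline E_n^{\rm RA}(K)_q&=\inf_{V,W}\ \sup_{u\in K}\operatorname{dist}_q(u,\Sigma(V,W)),
\end{aligned}
$$
with infima over trunk pairs of size $n$. The second quantity is a multidimensional counterpart of the $(n,n)$-width in [5].

Since $E_n^{\rm RA}\le\overline E_n^{\rm RA}$, we bound the first from below and the second from above. The coefficients are optimized separately for each $u$. Our lower bounds thus hold for all branch nets, mesh generators, and training procedures.

## 3. Proposed Construction: Universal Trunk Nets

Fix an integer $r\ge1$. An *$N$-term dyadic spline* is a sum $\sum_{Q\in\Lambda}p_Q\mathbf 1_Q$, where $\Lambda$ consists of at most $N$ dyadic subcubes of $D$ and the $p_Q$ are polynomials of degree less than $r$. The cubes may be nested and arbitrarily small. A trunk pair *reproduces* $f$ if $\operatorname{dist}_q(f,\Sigma(V,W))=0$ for every $q<\infty$.

**Theorem 3.1.** *Let $N\ge2$.*

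*(a) One trunk pair of size $\lesssim N$ reproduces every $N$-term dyadic spline.*

*(b) If $d=2$, one trunk pair of size $\lesssim N\log N$ reproduces every piecewise polynomial of degree less than $r$ on every triangulation of $D$ with at most $N$ triangles.*

Both parts follow from a statement about recursive partitions. A *$J$-region* is a compact polyhedron that is star-shaped with respect to every point of some open ball and whose boundary lies in at most $J$ hyperplanes.

A *$J$-hierarchy of weight $M\ge1$* is a finite rooted tree whose nodes $v$ carry $J$-regions $R_v$ and real weights $m_v$, subject to the following conditions.

1. The root has region $D$ and weight $M$.
2. Leaves have weight $0$, and all other nodes have weight at least $1$.
3. A non-leaf $v$ has at most $J$ children $w$. Their regions tile $R_v$, and
$$
m_w\le m_v/2,\qquad \sum_w m_w\le m_v. \tag{3.1}
$$

Increasing the weight of the root preserves these conditions.

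**Proposition 3.2.** *For each $J$ and $M$, there is a trunk pair of size at most $C(d,J,r)M$ that reproduces every piecewise polynomial of degree less than $r$ on the leaves of every $J$-hierarchy of weight $M$.*

*The space $W$ is spanned by the outputs of a ReLU network of depth $O(1)$ with $O(M)$ neurons. The space $V$ consists of continuous piecewise polynomials, and for $r=1$ it is also spanned by such a network.*

The proof is in Appendix A. We shrink the regions slightly and parametrize the gap between each parent and its children by a cube with cubical holes. Although there are exponentially many trees, all these perforated cubes can be chosen from one list of length $O(M)$. Each entry of the list contributes a bounded number of trunk functions.

**Lemma 3.3.** *For any family $\Lambda$ of at most $N$ dyadic cubes, there is a $J(d)$-hierarchy of weight $2^dN+1$ whose leaves are boxes. Every $\mathbf 1_Q$ with $Q\in\Lambda$ is constant in the interior of each leaf.*

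**Lemma 3.4.** *For any triangulation of the square with at most $N$ triangles, there is a $4$-hierarchy of weight $CN\log N$ in which every leaf lies in one triangle.*

These lemmas are proved in Appendix B. Together with Proposition 3.2, they give Theorem 3.1.

## 4. Theoretical Analysis

### 4.1. A lower bound for arbitrary trunk nets

Point values of $\tilde u\circ x^{-1}$ can depend very irregularly on the coefficients of $x$. Its moments cannot.

**Lemma 4.1.** *Fix a trunk pair of size $n$. There is a map $c:\Sigma(V,W)\to\mathbb R^{(d+1)n}$ such that, for every polynomial $P$,
$$
\int_D fP\,dy=\Phi_P(c(f)),\qquad f\in\Sigma(V,W),
$$
where $\Phi_P$ is a polynomial of degree at most $\deg P+d+1$.*

*Proof.* Choose spanning families $v_1,\dots,v_n$ of $V$ and $w_1,\dots,w_n$ of $W$. For $a_j\in\mathbb R^d$ and $b_j\in\mathbb R$, put $x_a=\sum a_jw_j$ and $\tilde u_b=\sum b_jv_j$. Then
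$$
\Phi_P(a,b)=\int_D\tilde u_b(\xi)\,P(x_a(\xi))\det\nabla x_a(\xi)\,d\xi
$$
is a polynomial of the stated degree.

Suppose $x_a$ is a homeomorphism. At an interior point where its Jacobian exists and is nonzero, the sign of the Jacobian equals the local degree. This degree is a constant $\sigma\in\{-1,1\}$. The area formula for Lipschitz maps now gives
$$
\int_D(\tilde u_b\circ x_a^{-1})P\,dy=\Phi_P(a,\sigma b).
$$
Choose one representation of each $f$ and set $c(f)=(a,\sigma b)$. ∎

We use the following form of Warren's theorem [13, 14]: a family of $h$ real polynomials of degree at most $\Delta\ge1$ in $\ell$ variables has at most $(8e\Delta h)^\ell$ sign vectors in $\{-,0,+\}^h$.

**Theorem 4.2.** *Let $K$ be bounded in $BV(D)\cap L^\infty(D)$, and let $0<\varepsilon\le1/2$. Suppose $u_1,\dots,u_m\in K$ have pairwise $L^q$ distances at least $5\varepsilon$. If a trunk pair of size $n$ satisfies $\operatorname{dist}_q(u_i,\Sigma(V,W))<\varepsilon$ for all $i$, then
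$$
\log m\le Cn\log(1/\varepsilon),
$$
where $C$ depends only on $d$, $q$, and the bound on $K$.*

*Proof.* Let $\kappa_k(y)=c_k\prod_i(1-y_i^2)^k$ be the Landau probability density on $[-1,1]^d$. It satisfies $c_k\le k^{d/2}$ and $\int|y|^2\kappa_k=d/(2k+3)$. Extend functions on $D$ by zero and set $L_kf=(\kappa_k*f)|_D$. This operator is a contraction on $L^q(D)$.

For $u\in K$, we have $\|u-L_ku\|_1\lesssim k^{-1/2}$ and $\|u-L_ku\|_\infty\lesssim1$. We can therefore choose $k\simeq\varepsilon^{-2q}$ such that $\|u-L_ku\|_q\le\varepsilon$ on $K$.

Pick $f_i\in\Sigma(V,W)$ with $\|u_i-f_i\|_q<\varepsilon$. The triangle inequality gives
$$
\|L_kf_i-L_kf_j\|_\infty\ge\|L_kf_i-L_kf_j\|_q>\varepsilon\qquad(i\ne j).
$$
Since $\|f_i\|_1\lesssim1$, the functions $L_kf_i$ and their gradients are bounded by some $H=\varepsilon^{-O(1)}$. Let $Z$ be an $\varepsilon/(4H)$-net of $D$ with $\varepsilon^{-O(1)}$ points. Any two of these functions differ by more than $\varepsilon/2$ at some point of $Z$. Hence the sign vectors
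$$
\big(\operatorname{sign}(L_kf_i(z)-t)\big)_{z\in Z,\ t\in(\varepsilon/2)\mathbb Z\cap[-H,H]}
$$
are distinct.

For fixed $z\in D$, the function $y\mapsto\kappa_k(z-y)$ is a polynomial on $D$. By Lemma 4.1, the displayed vectors are sign vectors of a fixed family of polynomials in $(d+1)n$ variables. Both their number and their degrees are $\varepsilon^{-O(1)}$. Warren's theorem gives $m\le\varepsilon^{-Cn}$. ∎

The inverse in $\tilde u\circ x^{-1}$ is essential. Without it, a single trunk function can store an entire net of targets, much as the activation function does in [24].

**Proposition 4.3.** *Let $K\subset L^q(D)$ be compact and let $\varepsilon>0$. There are a smooth function $\tilde u$ and a space $W$ of Lipschitz functions, with $\dim W\le d+1$, such that every $u\in K$ is within $\varepsilon$ of $\tilde u\circ\xi$ for some homeomorphism $\xi\in W^d$ of $D$.*

*Proof.* Take an $\varepsilon/2$-net $u_1,\dots,u_m\in C_c^\infty((0,1)^d)$ of $K$. Set $\tilde u(z)=u_j(mz_1-j+1,z')$ on the slab $(j-1)/m\le z_1\le j/m$.

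Let $\phi_j(t)=(t+j-1)/m$ on $[\delta,1-\delta]$, extended affinely so that $\phi_j(0)=0$ and $\phi_j(1)=1$. These increasing functions depend affinely on $j$, so they span at most two dimensions. Moreover, $\tilde u(\phi_j(y_1),y')=u_j(y)$ outside a set of measure $2\delta$. Take $\delta$ small. ∎

### 4.2. Sharp bounds of the reconstruction error

We need one result on dyadic splines. Brudnyi [17, Theorem 1.2] proved that if $\|D^su\|_p\le1$ and $1\le p<d/s$, then there is an $N$-term dyadic spline $g$ of degree less than $s$ with
$$
\|u-g\|_{p^*}\lesssim N^{-s/d}. \tag{4.1}
$$
Measures are allowed when $p=1$. The case $s=p=1$, which is all that Corollary 4.5 needs, is due to [15] for $d=2$ and to [16] for $d>2$.

**Theorem 4.4.** *Let $K=\mathcal K^{s,p}$.*

*(a) If $p^*\le q<\infty$, then*
$$
E_n^{\rm RA}(K)_q\simeq\overline E_n^{\rm RA}(K)_q\simeq n^{-\frac{sp}{q(d-sp)}}.
$$

*(b) If $1\le q<p^*$, then*
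$$
(n\log n)^{-s/d}\lesssim E_n^{\rm RA}(K)_q\le\overline E_n^{\rm RA}(K)_q\lesssim n^{-s/d}.
$$

*Proof.* **Step 1: upper bounds.** For bounded $n$, approximate by zero. Otherwise, choose $N\simeq n$ so that the pair of Proposition 3.2 with $r=s$ and $M=2^dN+1$ has size at most $n$.

Given $u\in K$, take $g$ from (4.1) and apply Lemma 3.3 to its cubes. Let $\Pi$ be the $L^2$ projection onto polynomials of degree less than $s$ on each leaf. All leaves are affine images of a cube, so $\Pi$ is uniformly bounded on $L^{p^*}$ and $L^\infty$. Since $\Pi g=g$,
$$
\|u-\Pi u\|_{p^*}\lesssim N^{-s/d},\qquad \|u-\Pi u\|_\infty\lesssim1.
$$
Hölder's inequality gives $\|u-\Pi u\|_q\lesssim N^{-(s/d)\min(1,p^*/q)}$. The trunk pair reproduces $\Pi u$, which proves both upper bounds.

**Step 2: lower bound in (a).** The class $K$ is bounded in $BV\cap L^\infty$, so Theorem 4.2 applies. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$. Let $\phi_j(y)=\phi(ky-j)$ be its copies in the $k^d$ cells of a uniform grid.

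Select $N=\lfloor k^{d-sp}\rfloor$ disjoint groups of $G=\lfloor k^{sp}\rfloor$ cells. Choosing one cell $j_i$ from each group defines a function $u=c\sum_{i=1}^N\phi_{j_i}$. Since $Nk^{sp-d}\le1$, all these functions belong to $K$ for a small fixed $c>0$.

At most $2^NG^{N/2}$ choices differ from a given one in fewer than $N/2$ groups. Greedy selection thus gives at least $(G/4)^{N/2}$ functions with pairwise distances at least $5\varepsilon$, where
$$
\varepsilon\simeq(Nk^{-d})^{1/q}\simeq k^{-sp/q}.
$$
By Theorem 4.2, a trunk pair of size $n$ approximates at most $k^{Cn}$ of them with error less than $\varepsilon$.

Let $k$ be the least integer with $k^{d-sp}\ge C'n$. For a sufficiently large constant $C'$, we have $(G/4)^{N/2}\ge2k^{Cn}$. Under the uniform measure on the selected functions, every trunk pair then has root mean square error at least $\varepsilon/\sqrt2\simeq n^{-sp/(q(d-sp))}$.

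**Step 3: lower bound in (b).** Use the functions $ck^{-s}\sum_j\omega_j\phi_j$ with $\omega_j\in\{0,1\}$. Greedy selection gives $\exp(c'k^d)$ words at Hamming distance at least $k^d/4$. The corresponding functions are $\gtrsim k^{-s}$ apart. The argument of Step 2 applies with $k^d\simeq n\log n$. ∎

In Step 2, the position of each bump carries about $\log k$ bits, which cancels the logarithm in Theorem 4.2. Since $d/(d-1)\le2$, we obtain the main result.

**Corollary 4.5.** *For every $d\ge2$,*
$$
E_n^{\rm RA}(\mathcal B)_2\simeq\overline E_n^{\rm RA}(\mathcal B)_2\simeq n^{-\frac1{2(d-1)}},\qquad
E_n^{\rm DON}(\mathcal B)_2\simeq n^{-\frac1{2d}}.
$$

### 4.3. Approximation properties for concrete examples

Consider $\partial_tu+\operatorname{div}F(u)=0$ on the unit torus, with a smooth flux $F$. Let $\mathcal G$ be the entropy solution operator at time $T$. Let $\mathcal B_{\rm per}\subset\mathcal B$ consist of the functions with amplitude and periodic total variation at most $1$.

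The maximum principle and the total variation bound give $\mathcal G(\mathcal B_{\rm per})\subset\mathcal B_{\rm per}$ [25]. Hence a single pair of ReLU trunk nets attains reconstruction error $\lesssim n^{-1/(2(d-1))}$ for all these data, all fluxes, and all times. We now show that the exponent is optimal for multidimensional versions of both examples in [1].

For an R-adaptive DeepONet $\mathcal N$ with bijective coordinate maps, write
$$
\mathcal E(\mathcal N)=\big(\mathbb E_{\bar u\sim\mu}\|\mathcal G(\bar u)-\mathcal N(\bar u)\|_2^2\big)^{1/2}.
$$

#### 4.3.1. Linear Advection Equation

**Theorem 4.6.** *Let $F(u)=au$ with $a\in\mathbb R^d$. For every $n$, there is a measure $\mu$ on $\mathcal B_{\rm per}$ such that every $\mathcal N$ with a trunk pair of size $n$ satisfies $\mathcal E(\mathcal N)\gtrsim n^{-1/(2(d-1))}$.*

*Proof.* For $s=p=1$, the functions in Step 2 above vanish near $\partial D$ and so belong to $\mathcal B_{\rm per}$. The operator $\mathcal G$ is a translation, hence a bijection of $\mathcal B_{\rm per}$. Pull their uniform measure back by $\mathcal G$. ∎

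#### 4.3.2. Inviscid Burgers' Equation

Here one Lipschitz shock is enough to force the exponent.

**Theorem 4.7.** *Let $F(u)=(u^2/2,0,\dots,0)$ and fix $T$. For every $n$, there is a measure $\mu$ on $\mathcal B_{\rm per}$ such that every $\mathcal N$ with a trunk pair of size $n$ satisfies $\mathcal E(\mathcal N)\gtrsim(n\log n)^{-1/(2(d-1))}$.*

*Proof.* Put $\sigma(z)=z-\lfloor z\rfloor-\frac12$. For a periodic $1$-Lipschitz function $g$ of $y'=(y_2,\dots,y_d)$ with values in $[0,\frac12]$, define
$$
u_g(y,t)=\frac{\sigma(y_1-g(y'))}{t+4}.
$$
Away from $y_1=g(y')$, this function solves the equation classically. Across that surface, it jumps downward between opposite values. It is therefore the entropy solution. Its initial total variation is $\frac12\int\sqrt{1+|\nabla g|^2}\le1$. Direct integration gives
$$
\|u_g(T)-u_h(T)\|_2^2=(T+4)^{-2}\int|g-h|\,(1-|g-h|)\,dy'.
$$

Take $g=k^{-1}\sum_j\omega_j\phi(ky'-j)$, where $\phi$ is a small nonnegative bump in $d-1$ variables and $\omega_j\in\{0,1\}$. As in Step 3 above, we obtain $\exp(ck^{d-1})$ solutions at pairwise distances $\gtrsim k^{-1/2}$. Apply Theorem 4.2 with $k^{d-1}\simeq n\log n$, and let $\mu$ be uniform on their initial data. ∎

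## 5. Conclusion and Discussion

We have determined the optimal $L^2$ reconstruction error of R-adaptive DeepONet on $BV\cap L^\infty$ in every dimension $d\ge2$. Fixed trunk nets match adaptive dyadic splines up to a constant factor in size, and arbitrary trunk nets cannot improve the resulting rate. The gain over vanilla DeepONet is exactly one space dimension.

These are minimax statements. The difficult distributions depend on $n$, and special families can be approximated much faster. The upper bounds concern reconstruction only. Our coordinate maps strongly compress the gaps between regions, do not come from equidistribution, and involve large constants. We make no claim about the cost of learning them.

A logarithmic gap remains in Theorem 4.4(b), which includes $\mathcal B$ in $L^1$, and in Theorem 4.7. We also do not know whether the logarithm in Theorem 3.1(b) is necessary.

## Appendix A. Proof of Proposition 3.2

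In this appendix, "bounded" means bounded in terms of $d,J,r$, and PL means continuous and piecewise affine. We use three standard facts from PL topology [22].

- A $J$-region is a cone over its boundary and is a PL ball. A PL homeomorphism between the boundaries of two PL balls extends to the balls.
- *Disc theorem.* Two orientation-preserving PL embeddings of a $d$-cube in a connected oriented PL $d$-manifold without boundary differ by a compactly supported PL homeomorphism of that manifold.
- Suppose a polyhedron is partitioned into finitely many relatively open convex polytopes, called cells, and the relative boundary of each cell is a union of cells. Coning from the barycenters, in order of increasing dimension, gives a triangulation. Its combinatorial type depends only on the incidences of the cells.

Fix a hierarchy and an order of the children of each node. The proof has four steps.

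**Step 1: separating the regions.** Fix $0<\delta<1$. For each non-root node $w$, let $H_w$ be the homothety of ratio $1-\delta$ about the center of a ball with respect to which $R_w$ is star-shaped. Then $H_w(R_w)\subset\operatorname{int}R_w$.

If $v_0,\dots,v_j=v$ is the path from the root, set
$$
\widehat R_v=H_{v_1}\circ\cdots\circ H_{v_j}(R_v).
$$
The root keeps the region $D$. The regions $\widehat R_w$ of the children of $v$ are pairwise disjoint and lie in $\operatorname{int}\widehat R_v$. Define the *frame*
$$
P_v=\widehat R_v\setminus\bigcup_{w\text{ child of }v}\operatorname{int}\widehat R_w.
$$
The frames tile $D$. Two frames meet only if they belong to a parent and a child $w$, and then they meet in $\partial\widehat R_w$.

At most $J(J+1)$ hyperplanes bound $\widehat R_v$ and its children. They cut $P_v$ into a bounded number of cells. On each shared sphere $\partial\widehat R_w$, replace the two families of cells by their nonempty pairwise intersections. The resulting partition of $D$ satisfies the third fact above. We obtain a triangulation in which each frame is a subcomplex with a bounded number of simplices.

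**Step 2: parametrizing the frames.** For an interval $I$, let $h_I:D\to I^d$ be the positive homothety. For $0\le k\le J$, define
$$
P^{(k)}=[0,2k+1]^d\setminus\bigcup_{i=1}^k(2i-1,2i)^d.
$$
With $k$ understood, write $h_0=h_{[0,2k+1]}$ and $h_i=h_{[2i-1,2i]}$.

Over all hierarchies and all $\delta$, the oriented triangulated spheres $\partial\widehat R_v$ fall into a bounded number of isomorphism classes. For each class, fix a representative $\Gamma$ and an orientation-preserving PL homeomorphism $\partial D\to\Gamma$. For each node, choose an orientation-preserving isomorphism from the appropriate representative. Composition gives a map $\gamma_v:\partial D\to\partial\widehat R_v$.

Two nodes, possibly in different hierarchies, have the same *type* if a simplicial isomorphism of their frames carries the maps $\gamma$ of one node and its ordered children to those of the other. A type is determined by a complex of bounded size with marked copies of the spheres $\Gamma$. Thus the number of types is bounded.

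Fix one node $v$ of each type, with children $w_1,\dots,w_k$. We construct a PL homeomorphism $F_v:P^{(k)}\to P_v$ such that
$$
F_v\circ h_0=\gamma_v,\qquad F_v\circ h_i=\gamma_{w_i}\quad(1\le i\le k)\qquad\text{on }\partial D. \tag{A.1}
$$
Extend the maps $\gamma$ to the balls and start with $\gamma_v\circ h_0^{-1}$. The embeddings $\gamma_v\circ h_0^{-1}\circ h_i$ and $\gamma_{w_i}$ all preserve orientation. Match them one at a time by the disc theorem, working in $\operatorname{int}\widehat R_v$ with the previously matched balls removed. This manifold is homeomorphic to an open cube minus disjoint closed cubes, so it is connected because $d\ge2$. Restricting the final map to $P^{(k)}$ gives (A.1).

For any other node $v'$ of this type, define $F_{v'}$ by composing $F_v$ with the simplicial isomorphism. Then (A.1) holds for $v'$ as well. The coordinates of the isomorphism are combinations of the nodal basis functions of $P_v$.

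Consequently, there is a fixed finite-dimensional space $U_k$ of PL functions on $P^{(k)}$ containing the coordinates of $F_v$ for every node with $k$ children. This space depends only on $d,J,k$.

**Step 3: placing the nodes in the computational domain.** Put
$$
\eta=\frac1{4J+2},\qquad \theta=\frac1{1+\eta},\qquad \lambda_0(m)=A(2m-m^\theta),
$$
where $A(2^{1-\theta}-1)>2J$. For $m\ge1$, let $g(m)$ be the largest power of two not exceeding $m^\theta$. Let $\lambda(m)$ be $\lambda_0(m)$ rounded up to a multiple of $g(m)$. Set $g(0)=\lambda(0)=1$ and $L=\lambda(M)\lesssim M$.

We assign to each node a closed interval $I_v$ of length $\lambda(m_v)$ whose endpoints are multiples of $g(m_v)$. The root receives $[0,L]$.

Suppose $I_v$ has been chosen, and write $m=m_v$ and $g=g(m)$. Place the children from left to right. Each starts at the first multiple of $g$ strictly beyond the preceding child's right endpoint, or beyond the left endpoint of $I_v$ for the first child. The divisibility condition holds because $g(m_w)$ divides $g$.

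By (3.1),
$$
\sum_w\lambda_0(m_w)\le Am\big(2-(m/2)^{\theta-1}\big)
=\lambda_0(m)-A(2^{1-\theta}-1)m^\theta.
$$
Rounding and gaps add at most $2Jg\le2Jm^\theta$. The children's intervals are therefore disjoint and lie in the interior of $I_v$.

Call $c(v)=(I_v;I_{w_1},\dots,I_{w_k})$ the *configuration* of $v$. We count the configurations that can occur in any hierarchy of weight $M$.

If $g(m)=g'$, then $m<(2g')^{1+\eta}$, so $\lambda(m)$ has $\lesssim(g')^\eta$ possible values. Summing over powers of two $g'\le g$ gives $\lesssim g^\eta$ possible lengths. Now fix $g(m_v)=g$. The left endpoint of $I_v$ has $\lesssim L/g$ possible values. Each of the at most $J+1$ lengths and $J$ offsets of children has $\lesssim g^\eta$ possible values. The total number of configurations is thus
$$
\lesssim\sum_{g=1,2,4,\dots}Lg^{-1+(2J+1)\eta}
=L\sum_{g=1,2,4,\dots}g^{-1/2}\lesssim M. \tag{A.2}
$$

**Step 4: assembling the trunk pair.** We work on $[0,L]^d$ and rescale to $D$ at the end. For a configuration $c=(I;I_1,\dots,I_k)$, put
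$$
\Omega_c=I^d\setminus\bigcup_i\operatorname{int}I_i^d.
$$
Fix a PL homeomorphism $\Psi_c:\Omega_c\to P^{(k)}$ that has a bounded number of affine pieces and maps each boundary cube to the corresponding one by a positive homothety.

To construct it, choose a smaller concentric interval $I'\subset I$ containing all $I_i$ in its interior. Divide $(I')^d$ by the tensor grid of their endpoints, and divide the outer collar into $2d$ frusta. The incidences of these cells depend only on $k$. Apply the same construction to $P^{(k)}$ and match the barycentric subdivisions. Each face of a boundary cube is a single cell, so the resulting map is a homothety on each boundary cube.

Define
$$
x=F_v\circ\Psi_{c(v)}\quad\text{on }\Omega_{c(v)}.
$$
By (A.1), the two definitions on $\partial I_w^d$ both equal $\gamma_w\circ h_{I_w}^{-1}$. Hence $x$ is a PL homeomorphism from $[0,L]^d$ onto $D$.

For a PL function on the boundary of a cube, its *cone extension* is zero at the center and affine on rays from the center. Given a PL function $f$ on $\Omega_c$, fill each hole by cone extension and subtract the cone extension of $f|_{\partial I^d}$. Extend the result by zero outside $I^d$, and call it $S_cf$. The operator $S_c$ is linear and produces continuous PL functions. The cone extensions cancel between parents and children, so
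$$
x=x_0+\sum_v S_{c(v)}\big(F_v\circ\Psi_{c(v)}\big),
$$
where $x_0$ is the cone extension of the outer boundary values of $x$. By Step 2, the coordinates of $x_0$ lie in a fixed space of bounded dimension.

Let $W$ be spanned by that space and the functions $S_c(f\circ\Psi_c)$, where $c$ ranges over all possible configurations and $f$ over a basis of the corresponding $U_k$. Then $x\in W^d$, and (A.2) gives $\dim W\lesssim M$. Each generator has a bounded number of affine pieces, so it is represented by a ReLU network of bounded depth and size [23].

Each leaf has a unit interval $I$ with integer endpoints. For each such interval in $[0,L]$, let $\pi_I$ be the nearest-point projection onto $I^d$, and put
$$
\chi_I(\xi)=\big(1-2\operatorname{dist}_{\ell^\infty}(\xi,I^d)\big)_+.
$$
Let $V$ be spanned by the functions $\chi_I\cdot(f\circ h_I^{-1}\circ\pi_I)$, where $f$ is a polynomial of degree less than $r$ in the elements of $U_0$. Then $\dim V\lesssim M$. For $r=1$, the generators are the PL functions $\chi_I$. Neither $V$ nor $W$ depends on the hierarchy or on $\delta$.

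Finally, given polynomials $p_v$ on the leaves, set
$$
\tilde u=\sum_{v\text{ leaf}}\chi_{I_v}\cdot\big(p_v\circ F_v\circ h_{I_v}^{-1}\circ\pi_{I_v}\big)\in V.
$$
Distinct leaf cubes are at $\ell^\infty$ distance at least $1$, so their cutoffs do not overlap. Therefore $\tilde u\circ x^{-1}=p_v$ on $\widehat R_v$, and $|\tilde u|\le\max_v\|p_v\|_{L^\infty(D)}$. As $\delta\to0$, we have $|\widehat R_v\cap R_v|\to|R_v|$ for every leaf. Thus $\tilde u\circ x^{-1}$ converges to the given piecewise polynomial in every $L^q$ with $q<\infty$. ∎

## Appendix B. Proofs of Lemmas 3.3 and 3.4

A *median* of a finite list is a member with at most half of the entries strictly on either side of it.

### B.1. Dyadic cubes

Let $X$ consist of the vertices of the cubes in $\Lambda$ and the center of $D$. Give a region $R$ the weight $m(R)=\#(X\cap\operatorname{int}R)$.

Call an axis-parallel box *fat* if its side lengths differ by a factor of at most $2$. A box of bounded aspect ratio can be tiled by a bounded number of fat boxes. A *shell* is, up to translation and coordinate reflections, a set
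$$
[0,b]^d\setminus[0,a)^d,\qquad b=2^ja,\quad j\ge1.
$$
It is star-shaped with respect to $[a,b]^d$. It consists of $j$ layers, each made of $2^d-1$ cubes.

**Step 1: halving the weight.** We show that a fat box or shell of weight $m>0$ can be tiled by a bounded number of fat boxes and shells of weight at most $m/2$.

First take a fat box $B$ with shortest side $\ell$, and divide it into $8^d$ congruent boxes. If all have weight at most $m/2$, we are done. Otherwise one of them, $B'$, has larger weight, and we tile $B$ differently.

If $B'$ contains no vertex of $B$, then in some coordinate it lies in the middle three quarters of $B$. So does a median of that coordinate on $X\cap\operatorname{int}B$. Cutting $B$ there gives two boxes of weight at most $m/2$ and aspect ratio at most $16$. Tile these by fat boxes.

If $B'$ contains a vertex of $B$, take that vertex as the origin, with $B$ in the positive orthant. A median $a$ of $|y|_\infty$ on $X\cap\operatorname{int}B$ satisfies $0<a<\ell/4$. Choose $b=2^ja\in(\ell/4,\ell/2]$. Split $B$ into $[0,a]^d$, the shell between $a$ and $b$, and $2^d-1$ boxes of aspect ratio at most $8$. All have weight at most $m/2$. Tile the last boxes by fat boxes.

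For a shell, choose a layer containing a median of $|y|_\infty$. The parts inside and outside this layer are empty or are shells of weight at most $m/2$. Apply the box case to each cube of positive weight in the layer.

**Step 2: regions of weight zero.** Suppose a fat box with shortest side $\ell$ has weight zero. An axis-parallel cube of side less than $\ell$ that overlaps its interior has a vertex in that interior. Hence every cube of $\Lambda$ that overlaps the box has side at least $\ell$. The faces of these dyadic cubes lie on a grid of spacing at least $\ell$. A bounded number of cuts therefore divides the box into boxes on whose interiors all $\mathbf 1_Q$ are constant.

A shell is the union of the $d$ fat boxes $\{y\in[0,b]^d:y_i\ge a\}$. If its weight is zero, the same argument shows that every overlapping cube of $\Lambda$ has side at least $b/2$. Cut along their faces and along the hyperplanes $y_i=a$. This again gives a bounded number of suitable boxes.

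Starting from $D$, apply Step 1 recursively, and immediately replace every tile of weight zero by the boxes from Step 2. Weights are subadditive and halve at each level, so the process terminates and satisfies (3.1). Increasing the root weight to $2^dN+1$ proves Lemma 3.3. ∎

### B.2. Planar triangulations

We use trapezoids, possibly triangular, that lie over an interval $[a,b]$ and whose top and bottom lie on mesh edges or sides of $D$. Consider the mesh edges meeting the interior of such a trapezoid. Let $t$ count their endpoints with abscissa in $(a,b)$, with multiplicity. Let $e$ count the edges with no such endpoint. These $e$ edges span the trapezoid horizontally.

Assign the weight
$$
m=e+2t\log_2(2t),
$$
where the second term is zero if $t=0$. The square has weight $\lesssim N\log N$. A trapezoid of weight zero lies in one triangle, and every positive weight is at least $1$.

If $e=0$ and $t>0$, cut vertically at a median of the counted endpoints. Each half has at most $t/2$ counted endpoints and at most $t$ spanning edges. Its weight is at most
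$$
t+t\log_2t=m/2.
$$

In general, the spanning edges divide the trapezoid into $e+1$ gaps, and every other edge under consideration meets the interior of exactly one gap. Give each spanning edge mass $1$. Give each gap mass $2\log_2(2t)$ for every counted endpoint of its edges. The total mass is $m$.

A weighted median in the vertical order gives a gap such that the mass strictly below its lower side and the mass strictly above its upper side are each at most $m/2$. Split the trapezoid into the lower part, this gap, and the upper part, omitting empty parts. The weight of each part is at most its mass. The gap has no spanning edge, so if its weight is positive, halve it by the preceding vertical cut.

This produces at most four children satisfying (3.1). Recursion proves Lemma 3.4. ∎
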